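# Exact LS-Decomposition Can Fail Where Its Convex Relaxation Succeeds: A Sharp Worst-Case Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** LS-Decomposition recovers a sensory data matrix from incomplete and corrupted readings by minimizing its rank plus a multiple of the number of anomalies. In practice one solves a convex relaxation. We determine how much an exact solver could achieve. Consider an $N\times T$ matrix, $N\le T$, of rank $r$ and incoherence $\mu$, without dense noise. Entries are independently observed with probability $p$ and corrupted with a fixed probability $\rho$. Let $p_*=\frac{\rho}{1-\rho}\frac{(\mu r)^2}{N}$.

First, for $r$ a large power of two and $1/N\ll p\le(1-\varepsilon)p_*$, we construct matrices whose readings have, with high probability, an explanation with both lower rank and fewer anomalies than the truth. Hence every weight fails. Second, we prove that $p_*$ is sharp, including its constant, when $\mu r\gg\log^2T$, the anomaly values are generic, and either the rank is known or $T\gg N\log T$. For $\rho<1/2$ and $\mu r\gg\log^2T$, its order is sharp for all shapes and all anomaly values. On our $n\times n$ examples with $\mu=1$ and small $\rho$, the exact problem needs order $nr^2$ readings, whereas $O(nr\log^2n)$ are known to suffice for the relaxation.

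## I. Introduction

The sink of a wireless sensor network receives only part of the readings that the nodes produce, and some of those it receives are wrong. Liu, Wang, Kong, Qiu and Wu [1] model the readings as a low-rank matrix plus a sparse anomaly matrix. They define *LS-Decomposition* as the minimization of $\operatorname{rank}(L)+\lambda\|S\|_0$ over the decompositions that fit the received entries. Since this problem is intractable, they replace its two terms by the nuclear norm and the $\ell_1$-norm.

This suggests that the combinatorial problem is the ideal, and that solving it more faithfully would improve recovery. However, the guarantees for the convex program [2], [4] say only that it returns the true matrix. They do not say that the true matrix solves the combinatorial problem.

In this paper, we show that it need not, and we locate the sampling rate at which this changes. The answer comes from comparing two quantities. One spare unit of rank can absorb about $\rho T$ anomalies, even at a low sampling rate. Giving up one unit of rank can cost as few as $(1-\rho)pNT/(\mu r)^2$ correct readings. The two are equal at $p=p_*$.

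Firstly, we construct matrices on which this exchange is profitable below $p_*$. They have condition number one and can satisfy all the incoherence conditions of [1] with $\mu=1$. Secondly, for generic anomaly values and $\mu r\gg\log^2T$, we prove that above $p_*$ no other matrix of rank at most $r$ fits as well as the truth. For long recordings, $T\gg N\log T$, we also determine asymptotically the interval of weights that work for every incoherent matrix. Thirdly, for $\rho<1/2$, we show that adversarial anomaly values change the threshold by at most a factor depending on $\rho$. All results concern the model without dense noise.

Section II reviews related work, and Section III states the model. Section IV recalls the guarantees for the convex program. Section V presents our results, and Section VI concludes. The proofs are in the appendix.

## II. Related Work

We first discuss convex recovery, then the combinatorial problem, and finally the tools that we borrow.

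Convex separation of low-rank and sparse matrices was analyzed by Candès et al. [2] and Chandrasekaran et al. [3]. Small sampling rates are treated in [4], [5], and dense noise in [1], [6], [7]. Chen [8] showed that, without joint incoherence, a planted clique assumption rules out efficient separation beyond rank about $\sqrt n$. The same scale appears here at $p=1$ for a different reason. Our lower bound is unconditional, concerns particular estimators with unlimited computation, and holds on instances that an efficient algorithm solves.

On the combinatorial side, [3] studies local identifiability through tangent spaces. Ashraphijuo, Aggarwal and Wang [9] give sufficient sampling conditions for unique completion under sparse errors. These apply to almost every low-rank matrix, so they do not cover a prescribed incoherent one. Tanner, Thompson and Vary [10] show that the set of low-rank plus sparse matrices need not be closed. Song, Woodruff and Zhong [11] give examples in which the convex program returns a poor low-rank approximation. To our knowledge, neither the threshold $p_*$ nor the failure of every weight inside the random-support regime of [2], [4] was known.

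Lowering rank by changing few entries is Valiant's matrix rigidity problem [12], where dimension counting is a standard tool. Theorem 1(c) uses the non-rigidity of Hadamard matrices proved by Alman and Williams [13]. Our guarantees use the zero-pattern argument of Rónyai, Babai and Ganapathy [14]. Describing a low-rank matrix by sparse row and column bases comes from work on the minrank of random graphs [15], [16]. We find such bases with Edmonds' packing theorem [17], after a deletion process like the one used in code sparsification [18]. The sharp constant comes from a separate analysis of the deleted rows and columns.

## III. System Model and Problem Statement

### A. Notations

We write $[N]=\{1,\dots,N\}$. The submatrix of $X$ with rows $I$ and columns $J$ is $X[I,J]$, and $X^*$ is the transpose. The number of nonzero entries is $\|X\|_0$. The nuclear norm is $\|X\|_*$, while $\|X\|_1$ and $\|X\|_\infty$ are entrywise norms. The operator $\mathcal P_{\mathcal O}$ sets the entries outside $\mathcal O$ to zero. A *row basis* is a set of indices whose rows form a basis of the row space. Column bases are defined likewise.

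### B. Network and Measurement Model

There are $N$ nodes and $T$ time slots, with $3\le N\le T$. The physical field is a fixed matrix $L\in\mathbb R^{N\times T}$ of rank $r\ge1$. The readings are $R=L+S$, and the sink receives those indexed by $\mathcal O$.

Each position belongs to $\mathcal O$ with probability $p$, and to the support $\Omega$ of $S$ with probability $\rho$. All these events are independent, and $\rho\in(0,1)$ is fixed. Put
$$\mathcal A=\mathcal O\cap\Omega,\qquad \mathcal C=\mathcal O\setminus\Omega,\qquad q=(1-\rho)p .$$
Thus $\mathcal A$ and $\mathcal C$ index the anomalous and the correct received readings.

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of $L$. The anomaly values are *generic* if the numbers $S_{ij}$, $(i,j)\in\Omega$, are algebraically independent over $\mathbb K$. Since $\mathbb K$ is countable, this holds almost surely when the values have a joint density given $\Omega$.

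### C. Problem Statement

A candidate $X$ must declare
$$D(X)=\|\mathcal P_{\mathcal O}(R-X)\|_0$$
received readings to be anomalies. In particular, $D(L)=|\mathcal A|$. Eliminating the sparse variable from the LS-Decomposition problem of [1], at noise level zero, gives the following.

**Problem 1 (exact LS-Decomposition).** Given $\lambda>0$, minimize $\operatorname{rank}(X)+\lambda D(X)$.

**Problem 2 (known rank).** Minimize $D(X)$ subject to $\operatorname{rank}(X)\le r$.

**Problem 3 (convex surrogate).** Given $\lambda>0$, minimize $\|X\|_*+\lambda\|\mathcal P_{\mathcal O}(R-X)\|_1$.

A problem *recovers* $L$ if $L$ is its unique minimizer. Problem 2 recovers $L$ exactly when no $X\ne L$ has both $\operatorname{rank}(X)\le r$ and $D(X)\le D(L)$. This condition is necessary for recovery by Problem 1, or by any other objective that is a nondecreasing function of the rank and of $D$.

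## IV. Existing Results for the Convex Surrogate

### A. Incoherence Conditions

Let $L=U\Sigma V^*$ be a compact singular value decomposition. Standard incoherence with parameter $\mu\ge1$ means
$$\max_i\|U^*e_i\|_2^2\le\frac{\mu r}{N},\qquad \max_j\|V^*e_j\|_2^2\le\frac{\mu r}{T}. \tag{1}$$
The papers [1], [2], [4] also assume joint incoherence:
$$\|UV^*\|_\infty\le\sqrt{\mu r/(NT)}. \tag{2}$$

### B. Existing Main Results

**Lemma 1** ([4, Theorem 1.3], [2, Theorem 1.1]). *There are absolute constants $C_0,c_0,\rho_0>0$ with the following property. Let $N=T=n$, let $L$ obey (1) and (2), and let $\rho\le\rho_0$. Suppose that the signs of the anomalies are given by a fixed sign matrix. Then Problem 3 recovers $L$ with probability $1-O(n^{-3})$ in each of these cases:*

1. *$C_0\mu r\log^2n/n<p<1/2$ and $\lambda=(pn\log n)^{-1/2}$;*
2. *$p=1$, $\mu r\le c_0n/\log^2n$ and $\lambda=n^{-1/2}$.*

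The second case is stated in [2] for a uniformly random support of a given size. The form above follows by conditioning on $|\Omega|$.

## V. Limits and Guarantees for Exact LS-Decomposition

### A. Problem Analysis

The gain and the cost of one unit of rank, and the rate at which they balance, are
$$g=\rho T,\qquad h=\frac{(1-\rho)pNT}{(\mu r)^2},\qquad p_*=\frac{\rho}{1-\rho}\cdot\frac{(\mu r)^2}{N}. \tag{3}$$
Note that $h/g=p/p_*$.

The gain does not contain $p$ for the following reason. A strip of slightly fewer than $k/p$ rows usually has at most $k$ received entries in a column. A matrix of rank $k$ can therefore interpolate nearly all received readings in the strip, and about $\rho kT$ of them are anomalies.

### B. A Family of Hard Matrices

Let $r=2^\nu$, and let $H$ be the Hadamard matrix $H_{xy}=(-1)^{x\cdot y}$, where $x,y\in\{0,1\}^\nu$. Suppose that $b_1=N/(\mu r)$ and $b_2=T/(\mu r)$ are integers. Replace each entry of $H$ by a constant $b_1\times b_2$ block, and pad with zeros to size $N\times T$. Call the result $L_H$.

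All $r$ nonzero singular values of $L_H$ equal $\sqrt{rb_1b_2}$. The nonzero rows of $U$ and $V$ have squared norms $1/b_1$ and $1/b_2$, so (1) holds. When $\mu=1$ there is no padding, and $UV^*=L_H/\sqrt{rb_1b_2}$ satisfies (2) with equality.

### C. Lower Bounds

**Theorem 1.** *Fix $\rho\in(0,1)$ and $\varepsilon\in(0,1/2]$. There are $C,c>0$ such that, if $pN\ge C$, each statement below holds with probability at least $1-\exp(-cT)$, whatever the anomaly values. In (a), $L$ is arbitrary. In (b)–(d), $L=L_H$ and $r\ge C$.*

*(a) $L$ does not minimize Problem 1 for any $\lambda$ with $1/\lambda\le(1-\varepsilon)g$.*

*(b) If $p\le(1-\varepsilon)p_*$, there is a matrix $X$ with*
$$\operatorname{rank}(X)\le r-1,\qquad D(X)\le D(L)-\rho T .$$
*Thus $L$ minimizes neither Problem 2 nor Problem 1 with any weight.*

*(c) If $r/N\le p\le r^{-\varepsilon}p_*$, there is such an $X$ of rank at most $r^{1-c}$.*

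*(d) $L$ does not minimize Problem 1 for any $\lambda$ with $1/\lambda\ge(1+\varepsilon)h$.*

By (a), the weight $\lambda=1/\sqrt T$ that [1] assigns to Problem 1 fails at every fixed anomaly rate once $T$ and $pN$ are large. By (b), no other weight repairs it below $p_*$. Combining (b) with Lemma 1 separates the exact problem from its relaxation.

**Corollary 1.** *Fix $\rho\in(0,\rho_0]$ and $\varepsilon\in(0,1/2]$. Let $N=T=n$, $\mu=1$ and $L=L_H$, with anomaly signs given by a fixed sign matrix. Suppose that either*
$$\frac{C_0r\log^2n}{n}<p\le(1-\varepsilon)\frac{\rho}{1-\rho}\frac{r^2}{n}\quad\text{and}\quad p<\frac12,$$
*or*
$$p=1\quad\text{and}\quad(1+\varepsilon)\sqrt{\frac{(1-\rho)n}{\rho}}\le r\le\frac{c_0n}{\log^2n}.$$
*Then, with probability $1-O(n^{-3})$, Problem 3 with the weight of Lemma 1 recovers $L$, although another matrix has strictly lower rank and declares strictly fewer anomalies.*

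**Remark 1.** In case (b), every minimizer of Problem 2 reproduces at least $\rho T$ anomalous readings. Its Frobenius error is therefore at least $\sqrt{\rho T}\min_{\Omega}|S_{ij}|$, which can be arbitrarily large. Every minimizer of Problem 1 either does the same or has rank below $r$.

### D. Matching Guarantees

The next two theorems need only standard incoherence and the sampling condition
$$p\ge C\,\frac{\mu r\log^2T}{N}. \tag{4}$$
The right side is negligible compared with $p_*$ when $\mu r\gg\log^2T$.

**Theorem 2.** *Fix $\rho\in(0,1)$ and $\varepsilon\in(0,1/2]$. There is $C$ such that, under (1) and (4), the following hold with probability at least $1-T^{-10}$ for all generic anomaly values.*

*(a) If $p\ge(1+\varepsilon)p_*$, then Problem 2 recovers $L$.*

*(b) If $T\ge CN\log T$, then Problem 1 recovers $L$ for every $\lambda$ with*
$$(1+\varepsilon)g\le1/\lambda\le(1-\varepsilon)h .$$

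*(c) For any $T\ge N$, Problem 1 recovers $L$ for every $\lambda$ with $3T\le1/\lambda\le(1-\varepsilon)h$.*

Part (a) matches Theorem 1(b). The two ends of the interval in (b) match Theorem 1(a) and (d). For general shapes, and $\mu r\gg\log^2T$, part (c) places the worst-case threshold of Problem 1 with its best weight asymptotically between $p_*$ and $3p_*/\rho$.

**Theorem 3.** *Fix $\rho\in(0,1/2)$. There are $C,c>0$ such that, if (1) and (4) hold and $p\ge Cp_*$, then with probability at least $1-T^{-10}$ the following holds for all anomaly values simultaneously. Problem 1 with $\lambda=c/T$ recovers $L$, and hence so does Problem 2.*

**Remark 2.** The threshold is a worst case over incoherent matrices, and a particular matrix may be recovered from fewer readings. It limits estimators that compare candidates by rank and anomaly count alone. By Corollary 1, it is not an information-theoretic limit for matrices obeying (1) and (2).

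## VI. Conclusion

We studied how far LS-Decomposition could be improved by solving its combinatorial formulation exactly. For $\mu r\gg\log^2T$, that formulation needs a sampling rate quadratic in $\mu r$ in the worst case, and it fails on instances that the convex surrogate recovers. For generic anomaly values we found the exact constant when the rank is known or the recording is long. The constant remains open for Problem 1 on nearly square matrices, and for adversarial anomaly values.

## Appendix: Proofs

If $\xi$ is binomial and $0<\eta\le1$, then $\mathbb E\exp(\pm\eta\xi)\le\exp((\pm\eta+\eta^2)\mathbb E\xi)$. Hence, for $u\ge0$,
$$\Pr\{\xi\ge(1+\eta)\mathbb E\xi+u\}\le e^{-\eta u},\qquad \Pr\{\xi\le(1-\eta)\mathbb E\xi-u\}\le e^{-\eta u}. \tag{5}$$

### A. Proof of Theorem 1

Put $\eta=\varepsilon/20$. We need one lemma for spending rank and one for releasing it.

**Lemma 2.** *Let $k$ be an integer with $\eta^{-3}\le k\le pN$. With probability at least $1-\exp(-2\eta^2\rho^2T)$, the following holds for all anomaly values. If $X_0$ agrees with $L$ outside a set $E_0$, there is $X$ with $\operatorname{rank}(X)\le\operatorname{rank}(X_0)+k$ and*
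$$D(X)\le D(L)+|E_0\cap\mathcal C|-(1-4\eta)gk .$$

*Proof.* Let $s=\lfloor(1-\eta)k/p\rfloor\le N$. Call a column *light* if it has at most $k$ received entries in the first $s$ rows. Let $W\in\mathbb R^{N\times k}$ have rows $(1,i,\dots,i^{k-1})$ for $i\le s$, and zero rows otherwise. Any $k$ or fewer of its first $s$ rows are independent. We can therefore choose $Z$ so that $X=X_0+WZ$ matches every received reading in the first $s$ rows of each light column. We set the other columns of $Z$ to zero.

Let $\xi_j$ count the positions of $\mathcal A$ in the first $s$ rows of column $j$ if that column is light, and let $\xi_j=0$ otherwise. Then
$$D(X)\le D(L)+|E_0\cap\mathcal C|-\sum_j\xi_j .$$
We have $ps\ge(1-2\eta)k$. Chebyshev's inequality gives $\Pr\{\mathrm{Bin}(s-1,p)\ge k\}\le1/(\eta^2k)\le\eta$. Hence
$$\mathbb E\xi_j=\rho ps\,\Pr\{\mathrm{Bin}(s-1,p)\le k-1\}\ge(1-3\eta)\rho k .$$
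The $\xi_j$ are independent and lie in $[0,k]$, so Hoeffding's inequality finishes the proof. ∎

**Lemma 3.** *For $1\le t\le\nu$, changing $t$ entries of $H$ can lower its rank by at least $t-1$.*

*Proof.* Let $\Phi$ consist of the $t$ columns of the $r\times r$ identity matrix indexed by the first $t$ unit vectors of $\{0,1\}^\nu$. Then $\Phi^*H\Phi=\mathbf 1\mathbf 1^*-2I_t$. The matrix $H'=H+\frac r2\Phi\Phi^*$ differs from $H$ in $t$ entries. Since $H^2=rI_r$, every $z\perp\mathbf 1$ satisfies
$$H'H\Phi z=r\Phi z+\tfrac r2\Phi(-2z)=0 .$$
The map $H\Phi$ is injective, so $\dim\ker H'\ge t-1$. ∎

**Part (a).** Apply Lemma 2 with $X_0=L$ and $k=\lceil\eta^{-3}\rceil$. The objective changes by at most $k-\lambda(1-4\eta)gk<0$.

**Parts (b) and (d).** Keep this $k$, and note that $\eta k\ge2$. Apply Lemma 3 with $t=k+2$, and expand $H'$ into blocks as in the definition of $L_H$. The result $X_0$ has rank at most $r-k-1$. It differs from $L$ on a fixed set $E_0$ of $(k+2)b_1b_2$ positions, so $\mathbb E|E_0\cap\mathcal C|=(k+2)h$. By (5), with probability at least $1-e^{-\eta g}$,
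$$|E_0\cap\mathcal C|\le(1+3\eta)kh+g. \tag{6}$$
If $h\le(1-\varepsilon)g$, the right side is at most $(1-\varepsilon+4\eta)gk$. Lemma 2 then gives a matrix of rank at most $r-1$ with
$$D(X)-D(L)\le-(\varepsilon-8\eta)gk\le-g .$$
This proves (b), and also (d) when $h\le g/2$. If $h>g/2$ and $1/\lambda\ge(1+\varepsilon)h$, then (6) gives
$$D(X_0)-D(L)\le(1+4\eta)kh<(k+1)/\lambda .$$
Thus $X_0$ has a smaller objective than $L$, which proves (d).

**Part (c).** By [13, Theorem 1.1], for every $\beta>0$ there is $f>0$ such that, for large $r$, changing at most $r^{1+\beta}$ entries of $H$ lowers its real rank to at most $r^{1-f}$. Take $\beta=\varepsilon/2$ and expand the changed matrix into $X_0$. Now
$$\mathbb E|E_0\cap\mathcal C|\le r^{1+\varepsilon/2}h\le r^{1-\varepsilon/2}g .$$
By (5), $|E_0\cap\mathcal C|\le2r^{1-\varepsilon/2}g$ with probability at least $1-e^{-\eta g}$. Apply Lemma 2 with $k=\lceil4r^{1-\varepsilon/2}\rceil\le r\le pN$. It gives $D(X)\le D(L)-g$ and $\operatorname{rank}(X)\le r^{1-f}+k\le r^{1-c}$. ∎

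### B. Lemmas for Theorems 2 and 3

Fix $\eta\in(0,1/40]$. From now on, $O(\cdot)$ hides constants that depend only on $\rho$ and $\eta$. Let $\zeta\in(0,\eta]$ be a small constant, chosen later in terms of $\rho$ and $\eta$. Put
$$\ell=\log T,\quad K=\Big\lceil\frac r\eta\Big\rceil,\quad \sigma=\Big\lceil\frac{\ell}{\zeta q}\Big\rceil,\quad b_1=\Big\lfloor\frac N{\mu r}\Big\rfloor,\quad b_2=\Big\lfloor\frac T{\mu r}\Big\rfloor .$$
If $C$ in (4) is large enough in terms of $\rho,\eta,\zeta$, then
$$\sigma\le\eta b_1,\qquad qb_1b_2\ge(1-\eta)h,\qquad \sigma K\ell\le\zeta\rho N. \tag{7}$$

**Counting supports.** The following is the argument of [14], with two groups of variables.

**Lemma 4.** *Let $(f_i)$ be a finite family of real polynomials in $x\in\mathbb R^a$ and $z\in\mathbb R^{a'}$, of degree at most $\Delta$ in $x$ and at most one in $z$. The number of distinct sets $\{i:f_i(x,z)\ne0\}$ of size at most $w$ is at most*
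$$\binom{a+\Delta w}{a}\binom{a'+w}{w}\le(\Delta w+1)^a\binom{a'+w}{w}.$$

*Proof.* For each such set $\Gamma$, choose a point $v_\Gamma$ that realizes it, and put $f_\Gamma=\prod_{i\in\Gamma}f_i$. Then $f_\Gamma(v_{\Gamma'})\ne0$ exactly when $\Gamma\subseteq\Gamma'$. Ordering the sets by size makes this evaluation matrix triangular with nonzero diagonal. So the $f_\Gamma$ are linearly independent. They have degree at most $\Delta w$ in $x$ and at most $w$ in $z$, and the bound is the dimension of that space. ∎

**Disjoint bases.** We use Edmonds' theorem [17] in the following form. Let $b$ be a positive integer. If deleting any set $A$ of rows lowers the rank of a matrix by at most $|A|/b$, then the matrix has $b$ pairwise disjoint row bases.

Deleting rows $A$ from $L$ lowers its rank by the multiplicity of the eigenvalue one of $U_A^*U_A$, where $U_A$ consists of those rows of $U$. By (1), this is at most $\operatorname{tr}(U_A^*U_A)\le|A|/b_1$. We may thus fix disjoint row bases $I_1,\dots,I_{b_1}$ of $L$, and likewise disjoint column bases $J_1,\dots,J_{b_2}$.

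**The core of a candidate.** Let $X\ne L$ have rank at most $K$. Whenever the current submatrix of $X$ has a set $A$ of rows, or of columns, whose deletion lowers its rank by more than $|A|/\sigma$, delete that set. Make these choices by a fixed rule that does not involve $\mathcal O$ or $\Omega$.

Call the final submatrix $X[P,Q]$ the *core*, and let $\bar P,\bar Q$ be the deleted rows and columns. Define
$$k=\operatorname{rank}X-\operatorname{rank}X[P,Q],\qquad E=\{(i,j)\in P\times Q:X_{ij}\ne L_{ij}\},$$
$$m=|E|,\qquad d=m/\sigma+\sigma Kk .$$
Then $|\bar P|+|\bar Q|\le\sigma k<N$. By Edmonds' theorem, the core has $\sigma$ disjoint row bases and $\sigma$ disjoint column bases. The definition of $\sigma$ and (7) give
$$d\ell\le\zeta(qm+gk). \tag{8}$$
For any row basis $I$ and column basis $J$ of the core, $X[I,J]$ is invertible and
$$X[P,Q]=X[P,J]\,X[I,J]^{-1}X[I,Q]. \tag{9}$$
For a zero core the bases are empty, and we take $\det X[I,J]=1$.

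**Lemma 5.** *For every such $X$,*
$$\operatorname{rank}X-r\ge(1-\eta)k-\frac{qm}{(1-\eta)h}, \tag{10}$$
*and $d\ge1/3$. The bases $I,J$ can be chosen so that*
$$F=\{(i,j)\in E:i\in I\text{ or }j\in J\}$$
*has size at most $2m/\sigma$, and so that only $T^{O(d)}$ tuples $(P,Q,I,J,F)$ occur for each pair $(k,m)$.*

*Proof.* The matrix $X[I_u\cap P,J_v\cap Q]$ is a submatrix of the core. It arises from the invertible $r\times r$ matrix $L[I_u,J_v]$ by deleting $|I_u\cap\bar P|$ rows and $|J_v\cap\bar Q|$ columns, and changing $|E\cap(I_u\times J_v)|$ entries. Each operation lowers the rank by at most one. Averaging over $u$ and $v$ gives
$$\operatorname{rank}X-k\ge r-\frac{\sigma k}{b_1}-\frac m{b_1b_2}.$$
With (7), this proves (10).

Among the $\sigma$ disjoint row bases of the core, choose $I'$ whose rows contain at most $m/\sigma$ positions of $E$. Choose $J'$ in the same way. If $k\ge1$, take $I=I'$ and $J=J'$. Then $d\ge1$, and the number of tuples is $T^{O(\sigma k+K+m/\sigma)}=T^{O(d)}$.

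If $k=0$, the core is all of $X$. Comparing the rows $I'$ of $X$ and $L$ shows that $\operatorname{rank}X\le r+m/\sigma$. Choose $I_u$ whose rows contain at most $m/b_1\le m/\sigma$ positions of $E$. At least $r-m/\sigma$ of these rows miss $E$, and they are independent rows of $X$. Extend them to a row basis $I$ using at most $2m/\sigma$ rows of $I'$.

The rows of $I$ contain at most $m/\sigma$ positions of $E$, and $|I\triangle I_u|\le3m/\sigma$. Choose $J$ and $J_v$ likewise. If $m<\sigma/3$, then $I=I_u$, $J=J_v$ and $F=\emptyset$, so (9) gives $X=L$. Hence $d=m/\sigma\ge1/3$. Finally, the tuple is specified by $u$, $v$, the two symmetric differences and $F$. This leaves $T^{2+O(d)}=T^{O(d)}$ possibilities. ∎

**Lemma 6.** *With probability at least $1-T^{-20}$, every $X\ne L$ of rank at most $K$ satisfies*
$$|E\cap\mathcal C|\ge(1-\eta)qm-O(d\ell).$$

*Proof.* Fix $(k,m)$ and a tuple from Lemma 5. Outside $F$, the entries of $X[I,Q]$ and $X[P,J]$ equal those of $L$. By (9), the quantities
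$$\det X[I,J]\cdot(X_{ij}-L_{ij}),\qquad(i,j)\in P\times Q,$$
are fixed polynomials of degree at most $K+1$ in the $|F|\le2d$ entries of $X$ on $F$. They are nonzero exactly on $E$.

By Lemmas 4 and 5, $E$ belongs to a nonrandom family of $T^{O(d)}$ sets of size $m$. For each of them, $|E\cap\mathcal C|$ is binomial with mean $qm$. Apply (5) with $u$ a large multiple of $d\ell$. Since $d\ge1/3$, a union bound over the family and the at most $T^4$ pairs $(k,m)$ proves the claim. ∎

**Pivots.** Let $A\subseteq[N]$, and let $W$ be a real matrix with rows $W_i$, $i\in A$, and with $t\le N$ columns. Call $(i,j)\in\mathcal O$ a *pivot* of $W$ if $i\in A$ and
$$W_i\notin\operatorname{span}\{W_{i'}:i'\in A,\ i'<i,\ (i',j)\in\mathcal O\}.$$
Write $\Pi(W)$ for the set of pivots. In each column $j$, the pivot rows form a basis of the span of the $W_i$ with $(i,j)\in\mathcal O$. In particular, $|\Pi(W)|\le tT$.

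**Lemma 7.** *With probability at least $1-T^{-20}$, all $A$ and $W$ satisfy*
$$|\Pi(W)\cap\mathcal A|\le(1+\eta)gt+O(|A|t\ell),$$
*and the same holds with the roles of rows and columns exchanged.*

*Proof.* There are no pivots if $|A|t=0$. Otherwise, condition on $\mathcal O$ and fix $s=|A|$ and $t$. There are at most $T^s$ choices of $A$.

Given $A$, the set $\Pi(W)$ is determined by the ranks of the at most $NT$ submatrices of $W$ with row sets $\{i'\in A:i'\le i,\ (i',j)\in\mathcal O\}$. Each rank is determined by the vanishing of $t$ polynomials of degree at most $2t$, namely the sums of squares of the minors of each order. Since $W$ has $st$ entries, Lemma 4 leaves $T^{O(st)}$ possible pivot sets.

For each of these sets, the size of its intersection with $\mathcal A$ is binomial with mean at most $\rho tT=gt$. Apply (5) with $u$ a large multiple of $st\ell$, and sum over the sets and over $s$ and $t$. In the transposed case there are at most $tN\le tT$ pivots, so the same proof applies. ∎

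**Parameters of a candidate.** Put
$$k_1=\operatorname{rank}X[[N],Q]-\operatorname{rank}X[P,Q],\qquad k_2=\operatorname{rank}X[P,[T]]-\operatorname{rank}X[P,Q].$$
The Frobenius rank inequality gives $k_1+k_2\le k$. The three blocks outside the core can be written as
$$\begin{aligned}X[\bar P,Q]&=Y_1X[I,Q]+W_1Z_1,\\ X[P,\bar Q]&=X[P,J]Y_2+Z_2W_2,\\ X[\bar P,\bar Q]&=Y_3Y_4,\end{aligned} \tag{11}$$
where $W_1$ has $k_1$ columns, $W_2$ has $k_2$ rows, and $Y_3$ has $K$ columns.

Let $\theta$ list the entries of $X$ on $F$ and all entries of $Y_1,\dots,Y_4,W_1,W_2$. Since $|I|+k_1\le K$ and $|J|+k_2\le K$, this list has length at most $2m/\sigma+2\sigma kK=2d$. The remaining parameters $Z_1,Z_2$ have at most $kT$ entries in total.

### C. Proof of Theorem 2

Take $\eta=\varepsilon/80$, and work on the events of Lemmas 6 and 7. For a candidate $X$, let
$$G=\{(i,j)\in\mathcal A:X_{ij}=R_{ij}\},\qquad B=\{(i,j)\in\mathcal C:X_{ij}\ne L_{ij}\}.$$
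Then $D(X)-D(L)=|B|-|G|$.

**Step 1: Bound the number of absorbed anomalies.** Let $X\ne L$ have rank at most $K$. Let $\Pi$ consist of the pivots of $W_1$ in $\bar P\times Q$ and the transposed pivots of $W_2$ in $P\times\bar Q$. Let $\mathbb F$ be the field generated over $\mathbb K$ by $\theta$ and the entries of $X$ on $\Pi$.

We claim that $X_{ij}\in\mathbb F$ for all $(i,j)\in\mathcal O$. For the core this follows from (9), and for $\bar P\times\bar Q$ from (11). Now let $(i,j)\in\mathcal O\cap(\bar P\times Q)$. Row $i$ of $W_1$ is a linear combination of the pivot rows for column $j$, with coefficients in $\mathbb K(\theta)$. The same combination expresses entry $(i,j)$ of
$$W_1Z_1=X[\bar P,Q]-Y_1X[I,Q]$$
through its entries at those pivots, which lie in $\mathbb F$. Hence $X_{ij}\in\mathbb F$. The block $P\times\bar Q$ is symmetric.

It follows that $\mathbb F$ contains the $|G|$ algebraically independent numbers $S_{ij}=X_{ij}-L_{ij}$, $(i,j)\in G$. On the other hand, a pivot outside $\mathcal A\cup B$ contributes $X_{ij}=L_{ij}$, which is already in $\mathbb K$. No pivot lies in $E$. The transcendence degree of $\mathbb F$ over $\mathbb K$ is at most the number of remaining generators, so
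$$|G|\le2d+|\Pi\cap\mathcal A|+|B\setminus E|. \tag{12}$$
Since $B\cap E=E\cap\mathcal C$, Lemmas 6 and 7 give
$$\begin{aligned}D(X)-D(L)&\ge|E\cap\mathcal C|-|\Pi\cap\mathcal A|-2d\\&\ge(1-\eta)qm-(1+\eta)gk-O(d\ell).\end{aligned}$$
Here we used $k_1+k_2\le k$ and $|\bar P|k_1+|\bar Q|k_2\le d$. By (8), a sufficiently small $\zeta$ yields
$$D(X)-D(L)\ge(1-2\eta)qm-(1+2\eta)gk. \tag{13}$$

**Step 2: Exclude candidates of rank at most $K$.** Suppose that
$$(1+\varepsilon/4)g\le\tau\le(1-\varepsilon/4)h. \tag{14}$$
By (10) and (13),
$$\begin{aligned}\tau(\operatorname{rank}X-r)+D(X)-D(L)\ \ge\ &qm\Big[1-2\eta-\frac{\tau}{(1-\eta)h}\Big]\\&+k\big[(1-\eta)\tau-(1+2\eta)g\big].\end{aligned}$$
Both brackets are positive, and $(k,m)\ne(0,0)$. So the left side is positive.

If $p\ge(1+\varepsilon)p_*$, some $\tau$ satisfies (14). Every $X\ne L$ of rank at most $r$ then has $D(X)>D(L)$, which proves (a). In (b) and (c), $\tau=1/\lambda$ satisfies (14). Thus $L$ is strictly better than every other candidate of rank at most $K$.

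**Step 3: Exclude candidates of larger rank.** Let $t=\operatorname{rank}X>K$, so that $t-r\ge(1-\eta)t$. Write $X=WZ$ with $W\in\mathbb R^{N\times t}$.

The two factors have at most $2Tt$ entries. Counting generators as above gives $|G|\le2Tt$. If $\tau\ge3T$, this is less than $\tau(t-r)$, which proves (c).

For (b), repeat the proof of (12) with the entries of $W$ and the entries of $X$ on $\Pi(W)$ as generators. This gives $|G|\le Nt+|\Pi(W)\cap\mathcal A|+|B|$. By Lemma 7 and $T\ge CN\ell$,
$$D(L)-D(X)\le(1+\eta)gt+O(Nt\ell)\le(1+2\eta)gt<\tau(t-r).$$
This proves (b). ∎

### D. Proof of Theorem 3

Take $\eta=1/40$ and $\gamma=1/2-\rho$. For a candidate $X$, let
$$\Gamma=\{(i,j)\in\mathcal O:X_{ij}\ne L_{ij}\},\qquad w=|\Gamma|.$$
Whatever the anomaly values,
$$D(X)-D(L)\ge w-2|\Gamma\cap\mathcal A|. \tag{15}$$
Condition on $\mathcal O$. For a fixed $\Gamma\subseteq\mathcal O$ and $u>0$, Hoeffding's inequality gives
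$$\Pr\{|\Gamma\cap\mathcal A|\ge(\rho+\gamma/2)w+u\}\le\exp(-\gamma^2w/2-2\gamma u). \tag{16}$$
Outside this event, the right side of (15) is at least $\gamma w-2u$.

**Step 1: Rank at most $K$.** Fix $(k,m)$, a tuple from Lemma 5, and $(k_1,k_2)$. By (9) and (11), each quantity $\det X[I,J]\cdot(X_{ij}-L_{ij})$ is a polynomial of degree at most $K+2$ in $\theta$ and at most one in $(Z_1,Z_2)$. By Lemmas 4 and 5, at most $T^{O(d)}\binom{kT+w}{w}$ sets $\Gamma$ of size $w$ occur for each $(k,m)$. Moreover,
$$\sum_{w\ge0}\binom{kT+w}{w}e^{-\gamma^2w/2}=\big(1-e^{-\gamma^2/2}\big)^{-kT-1}.$$
Take $u$ in (16) to be a large multiple of $kT+d\ell$. A union bound shows that, with probability at least $1-T^{-20}$, all $X\ne L$ of rank at most $K$ satisfy
$$D(X)-D(L)\ge\gamma w-O(kT+d\ell).$$
We have $w\ge|E\cap\mathcal C|$. On the event of Lemma 6, and by (8) with $\zeta$ small, it follows that
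$$D(X)-D(L)\ge\tfrac12\gamma qm-C_1gk, \tag{17}$$
where $C_1$ depends only on $\rho$.

**Step 2: Rank $t>K$.** The entries of $X-L=WZ-L$ are quadratic in $a\le2Tt$ variables. Lemma 4 allows at most $\binom{a+2w}{a}$ sets $\Gamma$ of size $w$, and
$$\sum_{w\ge0}\binom{a+2w}{a}e^{-\gamma^2w/2}\le\big(1-e^{-\gamma^2/4}\big)^{-a-1}.$$
Take $u$ to be a large multiple of $Tt$ and sum over $t$. After enlarging $C_1$, with probability at least $1-T^{-20}$ all these candidates satisfy
$$D(X)-D(L)\ge-C_1gt. \tag{18}$$

**Step 3: Choose the weight.** Let $1/\lambda=\tau=2C_1g$, so that $\lambda=c/T$ with $c=1/(2C_1\rho)$. If $t>K$, then $\tau(t-r)\ge(1-\eta)\tau t>C_1gt$, and (18) shows that $X$ is worse than $L$. If $X\ne L$ has rank at most $K$, then (10) and (17) give
$$\tau(\operatorname{rank}X-r)+D(X)-D(L)\ge qm\Big[\frac\gamma2-\frac{4C_1g}{h}\Big]+(1-2\eta)C_1gk .$$
This is positive once $p/p_*=h/g>8C_1/\gamma$. ∎
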